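\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\begin{document}
\title{Secure Group Testing by Counting Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Group Testing} (GT) locates $K$ defective items among $N$ by testing pools of items. In \emph{Secure Group Testing} (SGT), an eavesdropper sees each outcome independently with probability $\delta<1$, and must learn almost nothing about the defective set. For noiseless non-adaptive tests and a uniformly random defective set of known, bounded size $K$, Cohen, Cohen and Gurewitz showed that $\frac{1+\varepsilon}{1-\delta}K\log_2 N$ tests suffice, for any fixed $\varepsilon>0$, as $N\to\infty$.

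We give a short, self-contained proof of this theorem, using their binning scheme. A single count, of the ways to explain a given set of outcomes, bounds both the error probability and the unnormalized information leakage. For bounded $K$, both vanish exponentially in the number of tests. The same proof gives reliability and strong secrecy whenever $K=o(N^{\varepsilon/3})$. Together with the converse, which we also prove, it shows that the secrecy capacity of this model is $1-\delta$ for all $K=N^{o(1)}$.
\end{abstract}

\section{Introduction}
Group Testing (GT) goes back to Dorfman's proposal to screen blood samples in pools \cite{dorfman}. A pool tests positive exactly when it contains a defective item. If only $K$ out of $N$ items are defective and $K$ is fixed, about $K\log_2 N$ well-chosen pools identify them with high probability \cite{sebo,abg}.

The outcomes are often sensitive. For example, a lab that processes some of the pools can clear every person who appears in a negative one. Cohen, Cohen and Gurewitz \cite{ccg} introduced Secure Group Testing (SGT) to prevent such leaks without a shared key. In analogy with Wyner's wiretap code \cite{wyner}, they give each item a public \emph{bin} of rows, and the mixer privately picks the row that determines which pools the item joins. Their main theorem states that, for bounded $K$, protection from an eavesdropper who sees each outcome with probability $\delta$ costs a factor $\frac{1}{1-\delta}$ in the number of tests. Their converse shows that this factor is necessary.

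The direct proof in \cite{ccg} has several parts. Reliability rests on a Gallager-type bound adapted from \cite{atia}, a Taylor expansion of its exponent, and an estimate of mutual informations for large $K$. Weak secrecy is derived from decoding over a Boolean multiple access channel. Strong secrecy has a separate argument, with a different bin size, and growing $K$ has another. The adaptive version of the problem \cite{adaptive} builds on the same analysis.

Strong secrecy can also be approached through channel resolvability \cite{bloch}, which is available for multiple access channels \cite{frey,xu}. That route needs a resolvability theorem, a rate condition for each subset of the users, and a passage from variational distance to mutual information. Reliability must then still be proved.

\subsection*{Main Contribution}
We derive reliability and strong secrecy from one elementary lemma. If each entry of a row is zero with probability exactly $2^{-1/K}$, then two sets of $K$ rows that differ in $i$ rows give the same outcomes on $s$ tests with probability exactly $2^{-is/K}$. The binomial theorem then bounds the expected number of ways to explain the outcomes. Applied to all the bins and all the tests, this bound controls the error probability. Applied to the bins of the defective items and the tests that leak, it controls the leakage. Beyond basic properties of entropy, the direct proof uses only Jensen's inequality and a binomial tail bound. The result is non-asymptotic, so growing $K$ needs no further argument.

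The ingredients have clear precedents. The model and the binning scheme are those of \cite{ccg}. The collision probability, and its use in a union bound for non-secure GT, are due to Seb\H{o} \cite{sebo}; see also Aldridge, Baldassini and Gunderson \cite[Lemmas 8 and 9]{abg}. Bounding entropy through collisions is the standard device of privacy amplification \cite{bbcm}. The closest computation in GT is that of Truong, Aldridge and Scarlett \cite[Theorem 4]{tas}, who use the same probability in a $\chi^2$ divergence to show that too few Bernoulli tests look like noise. What we add is the observation that, applied \emph{inside the bins}, this calculation gives strong secrecy with the optimal bin size, so that one count proves the whole direct theorem.

Section \ref{sec:model} describes the model and Section \ref{sec:results} states the results. Section \ref{sec:direct} contains the entire direct proof, and Section \ref{sec:converse} proves the converse. Section \ref{sec:conc} concludes the paper.

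\section{Problem Formulation}\label{sec:model}
We use the model of \cite{ccg}. Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. The defective set $W$ is uniform over the $K$-element subsets of $[N]$, where $1\le K<N$ is known to all parties.

An \emph{SGT code} with $T$ tests consists of a public distribution on binary $N\times T$ matrices and a decoder $\hat W$. The mixer draws a matrix $\mathbf X$ from this distribution, independently of $W$, and reveals it to no one. Item $j$ joins test $t$ if $X_j(t)=1$, so the outcomes are
\[
Y(t)=\bigvee_{j\in W}X_j(t),\qquad t\in[T].
\]
The legitimate receiver, Bob, sees $Y^T=(Y(1),\dots,Y(T))$. His error probability is $P_e=P(\hat W(Y^T)\ne W)$.

For $S\subseteq[T]$, write $Y_S=(Y(t))_{t\in S}$. Each test leaks with probability $\delta\in[0,1)$, independently of everything else. Let $\mathcal S$ be the set of tests that leak. The observation $Z^T$ of the eavesdropper, Eve, is $Y^T$ with the other outcomes erased. Equivalently, it is the pair $(\mathcal S,Y_{\mathcal S})$.

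\begin{definition}
A sequence of SGT codes, with $N\to\infty$, is \emph{reliable} if $P_e\to0$. It is \emph{weakly secure} if $\frac1T I(W;Z^T)\to0$, and \emph{strongly secure} if $I(W;Z^T)\to0$.
\end{definition}

In asymptotic statements, $\delta$ and $\varepsilon$ are fixed, while $K$ and $T$ may depend on $N$.

\section{Main Results}\label{sec:results}
\subsection{Direct (Sufficiency)}
\begin{theorem}\label{thm:direct}
Let $1\le K<N$, $0\le\delta<1$ and $\varepsilon>0$, and put $\eta=\frac{\varepsilon(1-\delta)}{3(1+\varepsilon)}$. If
\begin{equation}\label{eq:T}
T\ge\frac{1+\varepsilon}{1-\delta}K\log N,
\end{equation}
then there is an SGT code with $T$ tests for which
\begin{equation}\label{eq:main}
P_e+I(W;Z^T)\le 6K\,2^{-\eta T/K}+T\exp(-2\eta^2T).
\end{equation}
In particular, if $K=O(1)$, both $P_e$ and $I(W;Z^T)$ tend to zero exponentially in $T$. More generally, the codes are reliable and strongly secure whenever $K=o(N^{\varepsilon/3})$.
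\end{theorem}

The last two assertions follow from \eqref{eq:main}, because \eqref{eq:T} gives $T\to\infty$ and $2^{-\eta T/K}\le N^{-\varepsilon/3}$. The case $K=O(1)$ is \cite[Theorem 1]{ccg}, including its strong secrecy form.

\begin{remark}
For $K=O(\log N)$, \cite[Theorem 2]{ccg} gives the optimal order of $T$. Theorem \ref{thm:direct} gives the optimal constant there as well. With $\varepsilon=3$, it also shows that $\lceil\frac{4}{1-\delta}K\log N\rceil$ tests suffice for every $K=o(N)$.
\end{remark}

\subsection{Converse (Necessity)}
\begin{theorem}\label{thm:converse}
For $1\le K<N$ and $0\le\delta<1$, every SGT code satisfies
\begin{equation}\label{eq:conv}
(1-P_e)\log\binom NK\le(1-\delta)T+I(W;Z^T)+1.
\end{equation}
Hence, every reliable and weakly secure sequence of codes has
\[
T\ge\frac{1-o(1)}{1-\delta}\log\binom NK .
\]
\end{theorem}

This is the converse of \cite{ccg} for a vanishing leakage rate. If the leakage is only assumed to be at most $\epsilon T$, for a fixed $\epsilon$, then \eqref{eq:conv} gives the last bound with $1-\delta+\epsilon$ in the denominator.

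\subsection{Secrecy Capacity in SGT}
The secrecy capacity $C_s$ is the supremum of $\liminf\frac1T\log\binom NK$ over reliable and secure sequences of codes. Suppose $K=N^{o(1)}$. Then Theorem \ref{thm:direct} applies with every $\varepsilon>0$. Also, $(N/K)^K\le\binom NK\le N^K$ gives $\log\binom NK\sim K\log N$. The two theorems therefore show that
\[
C_s=1-\delta,
\]
under either weak or strong secrecy.

\section{Code Construction and a Proof for Theorem \ref{thm:direct}}\label{sec:direct}
Set
\[
q=2^{-1/K},\quad \mu=2^{-\eta T/K},\quad
M=\big\lceil 2^{(\delta+2\eta)T/K}\big\rceil .
\]
Condition \eqref{eq:T} says that $N\le2^{(1-\delta-3\eta)T/K}$. Rounding up at most doubles the bin size $M$, so
\begin{equation}\label{eq:M}
NM\,2^{-T/K}\le2\mu,\qquad \frac{2^{(\delta+\eta)T/K}}{M}\le\mu .
\end{equation}
The first inequality will make the bins small enough for Bob. The second will make them large enough against Eve.

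\subsubsection{Codebook Generation}
The public codebook $\C$ has a row $x_{j,m}\in\{0,1\}^T$ for each \emph{label} $(j,m)\in[N]\times[M]$. All entries are independent, and each is $0$ with probability $q$. A \emph{selection} is a set $a$ of $K$ labels that belong to $K$ distinct items. Write
\[
y(a)=\bigvee_{(j,m)\in a}x_{j,m},
\]
and let $y_S(a)$ be the restriction of this vector to $S\subseteq[T]$.

\subsubsection{Testing}
For each item $j$, the mixer picks $m_j\in[M]$ uniformly and independently, and uses the row $x_{j,m_j}$. Thus $Y^T=y(A)$, where the true selection $A=\{(j,m_j):j\in W\}$ is independent of $\C$.

\subsubsection{Decoding at the Legitimate Receiver}
Bob finds the first selection $b$, in some fixed order, with $y(b)=Y^T$. He declares its items defective.

\medskip
Both parts of the analysis use the following count.

\begin{lemma}\label{lem:count}
Fix a selection $a$, a set of tests $S$, and a family $\mathcal B$ of selections. Suppose that, for each $0\le i\le K$, at most $\binom Ki L^i$ members $b\in\mathcal B$ have $|b\setminus a|=i$. Then, over the random codebook,
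\[
\E\,\big|\{b\in\mathcal B: y_S(b)=y_S(a)\}\big|
\le\big(1+L\,2^{-|S|/K}\big)^K .
\]
\end{lemma}
\begin{proof}
Let $|b\setminus a|=i$, so that $|a\cup b|=K+i$. In a given test, $a$ gives $0$ and $b$ gives $1$ with probability $q^K-q^{K+i}$, and the reverse has the same probability. Since $q^K=\frac12$, the two outcomes agree with probability
\[
1-2(q^K-q^{K+i})=q^i .
\]
The tests are independent, so the expectation is at most $\sum_{i=0}^K\binom Ki L^i q^{i|S|}=(1+Lq^{|S|})^K$.
\end{proof}

\subsection{Reliability}
Condition on $A=a$, and let $\mathcal B$ contain all selections. A selection with $|b\setminus a|=i$ is obtained by removing $i$ labels from $a$ and adding $i$ others. Hence, Lemma \ref{lem:count} applies with $L=NM$ and $S=[T]$. The selection $a$ is always counted, and Bob can err only if a second one is. By Markov's inequality and \eqref{eq:M}, the error probability averaged over $\C$ satisfies
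\[
\E P_e\le\big(1+NM\,2^{-T/K}\big)^K-1\le\exp(2K\mu)-1 .
\]
Since $\min\{1,\exp(x)-1\}\le2x$ for all $x\ge0$, we get
\begin{equation}\label{eq:rel}
\E P_e\le4K\mu .
\end{equation}

\subsection{Information Leakage at the Eavesdropper}
Fix $S\subseteq[T]$. Given $W$ and $\C$, the true selection is uniform over the $M^K$ selections whose item set is $W$. Let $\nu\ge1$ be the number of these that agree with $Y^T$ on $S$. The observed value of $Y_S$ then has conditional probability $\nu/M^K$, so
\[
H(Y_S|W,\C)=K\log M-\E\log\nu .
\]
Given $A=a$, exactly $\binom Ki(M-1)^i$ of these $M^K$ selections have $|b\setminus a|=i$. Hence, Lemma \ref{lem:count} bounds $\E\nu$ with $L=M$, and
\begin{align}
I(W;Y_S|\C)
&\stackrel{(a)}{\le}|S|-K\log M+\log\E\nu\nonumber\\
&\stackrel{(b)}{\le}|S|-K\log M+K\log\big(1+M2^{-|S|/K}\big)\nonumber\\
&=K\log\Big(1+\frac{2^{|S|/K}}{M}\Big),\label{eq:leakS}
\end{align}
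where (a) uses $H(Y_S|\C)\le|S|$ and Jensen's inequality, and (b) is the lemma.

If $|S|\le(\delta+\eta)T$, then by \eqref{eq:M} the bound \eqref{eq:leakS} is at most $K\log(1+\mu)\le2K\mu$. For any other $S$, use $I(W;Y_S|\C)\le T$. As $|\mathcal S|$ is binomial with parameters $T$ and $\delta$, Hoeffding's inequality \cite{hoeffding} gives $P(|\mathcal S|>(\delta+\eta)T)\le\exp(-2\eta^2T)$. Since $\mathcal S$ is independent of $(W,\C,Y^T)$,
\begin{align}
I(W;Z^T|\C)&=\sum_S P(\mathcal S=S)\,I(W;Y_S|\C)\nonumber\\
&\le2K\mu+T\exp(-2\eta^2T).\label{eq:leak}
\end{align}

Finally, $I(W;Z^T|\C)$ is the average, over codebooks, of the leakage to an Eve who knows the codebook. Adding \eqref{eq:rel} and \eqref{eq:leak} shows that \eqref{eq:main} holds on average over $\C$. It therefore holds for some fixed codebook, which proves Theorem \ref{thm:direct}. \hfill$\square$

\section{Converse (Necessity)}\label{sec:converse}
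The argument is that of \cite{ccg}, shortened by conditioning on $Z^T$ so that no tail bound is needed. Given $Z^T$, only the $T-|\mathcal S|$ erased bits of $Y^T$ are unknown. Thus $H(Y^T|Z^T)\le\E[T-|\mathcal S|]=(1-\delta)T$, and
\begin{align*}
\log\tbinom NK&=I(W;Z^T)+H(W|Z^T)\\
&\stackrel{(a)}{\le} I(W;Z^T)+H(Y^T|Z^T)+H(W|Y^T)\\
&\stackrel{(b)}{\le} I(W;Z^T)+(1-\delta)T+1+P_e\log\tbinom NK .
\end{align*}
Here, (a) follows from $H(W|Z^T)\le H(W,Y^T|Z^T)$, the chain rule, and the fact that conditioning does not increase entropy. Step (b) uses Fano's inequality, $H(W|Y^T)\le1+P_e\log\binom NK$. This proves \eqref{eq:conv}. The asymptotic bound follows on substituting $P_e=o(1)$ and $I(W;Z^T)=o(T)$, since $\log\binom NK\ge\log N\to\infty$. \hfill$\square$

\section{Conclusions}\label{sec:conc}
For noiseless non-adaptive tests and independent erasures at Eve, one collision count shows that the binning scheme of \cite{ccg} is both reliable and strongly secure, with an asymptotically optimal number of tests whenever $K=N^{o(1)}$. For $K=N^\theta$ with fixed $0<\theta<1$, our bounds match only up to a constant factor. As in \cite[Theorem 1]{ccg}, the decoder is an exhaustive search. The efficient decoder and the other eavesdropper channels studied in \cite{ccg} are not treated here.

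\end{document}
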